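# Robust Nash equilibria with nonlinear coupling: Uniqueness outside a small set and reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$-person games with compact convex strategy sets in which each worst cost is continuous and convex in the player's own strategy. The uniqueness theorem of Nishimura, Hayashi and Fukushima for robust Nash equilibria requires bilinear coupling with known coefficients. We allow any coupling of class $C^3$ and uncertainty sets of any shape, and we assume that the nominal game satisfies a uniform block P-condition, which is weaker than strong monotonicity. We prove that, if the uncertainty in the coupling has a small radius $\sigma$, then the robust Nash equilibrium is unique for all linear cost vectors outside a set of Gaussian measure $O(\sigma)$. This order is optimal. The constant contains a factor exponential in the dimension, which disappears when the nominal game has a potential. For bilinear coupling with known coefficients, the exceptional set is empty at every radius. We also reformulate quadratic games in mixed strategies, with Euclidean uncertainty in both the costs and the opponents' strategies, as affine second-order cone complementarity problems.

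## 1 Introduction

A Nash equilibrium predicts the outcome of a game most convincingly when it is unique. For games with complete information, uniqueness is usually derived from the strict monotonicity of the players' gradients [16] or from a block P-property [7, 13].

When the data are uncertain, each player may instead minimize the worst cost over an uncertainty set. This leads to the robust Nash equilibrium of Aghassi and Bertsimas [1] and of Hayashi, Yamashita and Fukushima [8]. Nishimura, Hayashi and Fukushima [10] extended the concept to nonlinear costs and proved existence in general. Their uniqueness theorem [10, Theorem 4.3], however, needs the players to interact only through terms $(x^i)^\top A_{ij}x^j$ with known matrices. The worst case then merely adds a convex function of the player's own strategy, and monotonicity survives. They raised two problems. One is to relax the uniqueness conditions. The other is to find a second-order cone complementarity problem (SOCCP) for quadratic games in which both the costs and the opponents' strategies are uncertain.

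The later uniqueness results known to us restrict the way in which the worst case depends on the strategies. Parsaeefard, Sharafat and van der Schaar [14] study additively coupled games with utilities that decrease in an aggregate observed up to a Euclidean ball. Pantazis, Franci and Grammatico [12] preserve monotonicity by controlling how worst-case distributions vary with the strategies. Velasevic, Lanzetti and Mazumdar [18] obtain weighted monotonicity when each player faces a penalized adversary with a strongly concave problem. As to reformulation, SOCCPs for two-person games appear in [8, 9], and the quadratic $N$-person model with both uncertainties was reduced to a semidefinite complementarity problem in [11].

In general the worst case jumps as the strategies vary, and this is a real obstruction. Example 5.1 is a potential game with an arbitrarily large modulus of strong convexity. Under arbitrarily small uncertainty, it has a continuum of robust Nash equilibria for an open set of linear cost vectors. Thus uniqueness can be expected neither for every cost vector nor for almost every one.

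In this paper we bound the set of cost vectors for which uniqueness fails. Theorem 3.5 applies when the worst costs split into convex private terms, a smooth part, and a convex nonsmooth coupling with Lipschitz constant $\varepsilon$, and the first two parts satisfy a uniform block P-condition. It bounds the volume of the exceptional set in any bounded open region by a multiple of the volume of a boundary layer of width $O(\varepsilon)$. For $C^3$ coupling under uncertainty of small radius $\sigma$, we may take $\varepsilon=O(\sigma)$, with no condition on the shape of the uncertainty sets or on the worst-case scenarios (Corollary 3.6). The setting of [10, Theorem 4.3] corresponds to $\varepsilon=0$ (Remark 3.7). Theorem 4.2 solves the reformulation problem.

Our volume estimate uses the contact-set method of Aleksandrov, Bakelman and Pucci, in the form of Jensen's lemma [5, Lemma A.3] and of sliding paraboloids [17]. As in the theory of the linearized Monge–Ampère equation [4], a general convex function takes the place of the paraboloid. What we add is that a contact point excludes every other equilibrium, and that the volume estimate transfers to the equilibrium map, which need not be a gradient.

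Section 2 sets up the model, and Section 3 proves the uniqueness theorem. Section 4 treats quadratic games, and Section 5 gives two examples.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $[t]_+:=\max\{t,0\}$, and $e$ for a vector of ones. Subdifferentials are taken relative to the set on which a function is defined, so they include normal cones. For a bounded open set $O$ and $t\ge0$, we put $O_t:=\{c\in O\mid \operatorname{dist}(c,\partial O)>t\}$.

## 2 Robust Nash equilibrium

Let $\mathcal I:=\{1,\dots,N\}$ with $N\ge2$. Player $i$ chooses $x^i\in S_i\subseteq\Re^{m_i}$. We put $S:=\prod_iS_i$ and $m:=\sum_i m_i$, and $x^{-i}$ denotes the opponents' strategies. Following [10], player $i$ has nonempty uncertainty sets $U_i$ and $X_i(x^{-i})$, and the worst cost

$$\tilde f_i(x):=\sup\{f_i^{u}(x^i,\hat x^{-i})\mid u\in U_i,\ \hat x^{-i}\in X_i(x^{-i})\}.$$

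We display the linear part of the costs separately. For a *cost vector* $c=(c^i)_{i\in\mathcal I}\in\Re^m$, let $G(c)$ be the game in which player $i$ solves

$$\underset{x^i\in S_i}{\text{minimize}}\quad \tilde f_i(x^i,x^{-i})+(c^i)^\top x^i. \tag{2.1}$$

A *robust Nash equilibrium* of $G(c)$ is a point $x\in S$ such that $x^i$ solves (2.1) for every $i$.

**Assumption 1.** *Each $S_i$ is nonempty, compact and convex. Each $\tilde f_i$ is finite and continuous on $S$, and convex in $x^i$.*

This follows from [10, Assumption 1]. Under it, $G(c)$ has a robust Nash equilibrium for every $c$ [16, Theorem 1].

In Section 3 we suppose that each $S_i$ has interior points. Nothing is lost, since we may use orthonormal coordinates on the affine hull of $S_i$. The component of $c^i$ orthogonal to that hull only adds a constant to (2.1).

## 3 Uniqueness of the robust Nash equilibrium

### 3.1 Regular cost vectors

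We split the worst costs into three parts.

**Assumption 2.** *On $S$ we have $\tilde f_i(x)=g_i(x^i)+p_i(x)+h_i(x)$ for each $i\in\mathcal I$, where:*

(a) *$g_i$ is continuous and convex on $S_i$.*

(b) *$p_i$ is of class $C^2$ near $S$, and $F:=(\nabla_ip_i)_{i\in\mathcal I}$ satisfies $\|F'(x)\|\le L$ on $S$, with $L>0$.*

(c) *$h_i$ is convex in the whole vector $x\in S$, and Lipschitz with constant $\varepsilon_i$.*

(d) *There is $\mu>0$ such that $\mathcal T(x):=F(x)+\prod_i\partial g_i(x^i)$ satisfies*

$$\sum_{i\in\mathcal I}\big[(\xi^i-\zeta^i)^\top(y^i-x^i)\big]_+\ge\mu\|y-x\|^2\qquad(x,y\in S,\ \xi\in\mathcal T(y),\ \zeta\in\mathcal T(x)). \tag{3.1}$$

Condition (3.1) is the uniform block P-property [7, Section 3.5]. It holds if $\mathcal T$ is strongly monotone, possibly after giving the players positive weights. It also holds if $F$ alone satisfies it, because the $\partial g_i$ are monotone. We put

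$$\varepsilon:=\sum_i\varepsilon_i,\qquad \kappa:=1+\frac{2L}{\mu},\qquad \chi:=\begin{cases}1&\text{if $F'(x)$ is symmetric for all }x\in S,\\ \kappa^m&\text{otherwise,}\end{cases}$$

and fix a number $K\ge2(N-1)\kappa$.

Call $y\in S$ *stationary* for $c$ if there are $\eta^i\in\partial g_i(y^i)$ and $\alpha^i\in\partial_ih_i(y)$ such that

$$F_i(y)+\eta^i+\alpha^i+c^i=0\qquad(i\in\mathcal I). \tag{3.2}$$

Every robust Nash equilibrium is stationary. This follows from first-order optimality and the sum rule for subdifferentials, which holds when the relative interiors of the domains meet [15, Theorem 23.8].

**Definition 3.1.** *A cost vector $c$ is regular if there are $x\in S$, $b\in\Re^m$ and $a_1,\dots,a_N\in\Re^m$ with $\|a_i\|\le\varepsilon_i$ such that*

$$F_i(x)+b^i+a_i^i+c^i=0\qquad(i\in\mathcal I), \tag{3.3}$$

*and such that the functions*

$$\hat g_i(y^i):=g_i(y^i)-g_i(x^i)-(b^i)^\top(y^i-x^i),\qquad \hat h_i(y):=h_i(y)-h_i(x)-a_i^\top(y-x)$$

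*satisfy, for all $y\in S$,*

$$\hat g_i(y^i)\ge0,\quad \hat h_i(y)\ge0\quad(i\in\mathcal I),\qquad K\sum_i\hat h_i(y)\le\sum_i\hat g_i(y^i)+\frac L2\|y-x\|^2. \tag{3.4}$$

Here $a_i^i$ is the $i$th block of $a_i$. The last inequality allows $h_i$ to have a kink at $x$, provided that the $g_j$ or the constraints have a stronger one. The next lemma does not use the closedness of $S$.

**Lemma 3.2.** *Suppose that Assumption 2 holds. Let $c$ be regular, with $x$ as in Definition 3.1. If $y$ is stationary for $c'$, then $\|y-x\|\le(2/\mu)\|c'-c\|$.*

*Proof.* Let $\eta^i,\alpha^i$ satisfy (3.2) with $c'$ in place of $c$. Put $w:=y-x$ and

$$t_i:=\big(F_i(y)+\eta^i-F_i(x)-b^i\big)^\top w^i,\qquad \Theta:=\sum_i[t_i]_+,\qquad d_i:=\hat g_i(y^i)+\frac L2\|w^i\|^2.$$

Since $b^i\in\partial g_i(x^i)$, condition (3.1) gives $\Theta\ge\mu\|w\|^2$. Subtracting (3.3) from (3.2), we have

$$t_i=(a_i^i-\alpha^i)^\top w^i-(c'^i-c^i)^\top w^i.$$

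The subgradient inequality for $\alpha^i$, followed by (3.4) at the points $y$ and $(x^i,y^{-i})$, yields

$$(a_i^i-\alpha^i)^\top w^i\le\hat h_i(x^i,y^{-i})-\hat h_i(y)\le\frac1K\sum_{j\ne i}d_j.$$

Hence

$$\Theta\le\frac{N-1}{K}\sum_jd_j+\|c'-c\|\,\|w\|.$$

On the other hand, $\hat g_j(y^j)\le(\eta^j-b^j)^\top w^j$, and $F$ is $L$-Lipschitz. Therefore

$$\sum_jd_j\le\sum_jt_j+\tfrac32L\|w\|^2\le\kappa\Theta.$$

By the choice of $K$, we obtain $\mu\|w\|^2\le\Theta\le2\|c'-c\|\,\|w\|$. □

### 3.2 Volume of the exceptional set

We next show that few cost vectors fail to be regular. We begin with smooth data, where barriers replace the constraints.

**Lemma 3.3.** *Let Assumption 2 hold with $S$ replaced by a product $C=\prod_iC_i$ of nonempty bounded open convex sets. Suppose that $g_i$ and $h_i$ are of class $C^2$, and that $g_i\to+\infty$ at $\partial C_i$. Then there is a Borel set $\mathcal R$ of regular vectors such that, for every bounded open $O\subset\Re^m$,*

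$$\operatorname{vol}(O\setminus\mathcal R)\le\chi\operatorname{vol}(O\setminus O_{2K\varepsilon}).$$

*Proof.* Put $g(x):=\sum_ig_i(x^i)$, $h:=\sum_ih_i$, and

$$T:=F+\nabla g,\qquad R:=T+(\nabla_ih_i)_{i\in\mathcal I},\qquad \Phi(x):=g(x)+\tfrac L2\|x\|^2.$$

A point $x$ is stationary for $c$ exactly when $c=-R(x)$. Also $\|R-T\|\le\varepsilon$ and $\|\nabla h\|\le\varepsilon$. At a point of $C$ we write

$$J:=T',\qquad Q:=\nabla^2\Phi,\qquad \bar J:=Q^{-1/2}JQ^{-1/2}.$$

The matrix $Q$ is positive definite and block diagonal.

*Step 1: the singular values of $\bar J$ lie in $[1/\kappa,1]$.* Since $J=\nabla^2g+F'$ and $Q=\nabla^2g+LI$, the Cauchy–Schwarz inequality gives $|u^\top Jw|\le(u^\top Qu)^{1/2}(w^\top Qw)^{1/2}$. Thus $\|\bar J\|\le1$.

For the lower bound, let $\Theta:=\sum_i[(w^i)^\top(Jw)^i]_+$. Letting $y\to x$ in (3.1) along the direction $w$ gives $\Theta\ge\mu\|w\|^2$. Moreover, $\Theta\ge w^\top Jw\ge w^\top Qw-2L\|w\|^2$. Hence $w^\top Qw\le\kappa\Theta$. With $v:=Q^{1/2}w$, block diagonality gives $(w^i)^\top(Jw)^i=(v^i)^\top(\bar Jv)^i$. So $\|v\|^2\le\kappa\|v\|\,\|\bar Jv\|$, as claimed. In particular,

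$$\kappa^{-m}\det Q\le|\det J|\le\det Q. \tag{3.5}$$

The map $T$ is injective by (3.1), and it is a local diffeomorphism by (3.5). It is proper, since $F$ is bounded and $\|\nabla g\|\to\infty$ at $\partial C$. Hence $T$ is a diffeomorphism of $C$ onto $\Re^m$.

*Step 2: the contact set.* Let $E$ be the set of points $x\in C$ at which the tangent plane of $\Phi-Kh$ lies below the graph on all of $C$. This set is closed in $C$, so $\mathcal R:=-R(E)$ is Borel.

For $x\in E$, conditions (3.3) and (3.4) hold with $c=-R(x)$, $b=\nabla g(x)$ and $a_i=\nabla h_i(x)$. Thus $\mathcal R$ consists of regular vectors. By Lemma 3.2, $R$ is injective on $E$.

Put $H_i:=Q^{-1/2}\nabla^2h_i\,Q^{-1/2}\succeq0$ and $H:=\sum_iH_i$. On $E$ we have $KH\preceq I$. Define $q:=\det(I-KH)$ on $E$ and $q:=0$ elsewhere. Then

$$0\le q\le e^{-K\operatorname{tr}H}\le1. \tag{3.6}$$

*Step 3: the Jacobian of $R$ on $E$.* Let $\Pi_i$ be the orthogonal projection onto the $i$th block. It commutes with $Q$, so

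$$Q^{-1/2}R'Q^{-1/2}=\bar J+Z,\qquad Z:=\sum_i\Pi_iH_i.$$

On $E$ we have

$$Z^\top Z=\sum_iH_i\Pi_iH_i\preceq\sum_iH_i^2\preceq K^{-1}H\preceq K^{-2}I.$$

Since $K\ge2\kappa$, Step 1 gives $\|(\bar J+\tau Z)^{-1}\|\le2\kappa\le K$ for $0\le\tau\le1$. Using $|\operatorname{tr}(MH_i)|\le\|M\|\operatorname{tr}H_i$, we get

$$\frac{d}{d\tau}\log|\det(\bar J+\tau Z)|=\sum_i\operatorname{tr}\big((\bar J+\tau Z)^{-1}\Pi_iH_i\big)\ge-K\operatorname{tr}H.$$

Integrating over $\tau$ and using (3.6), we obtain

$$|\det R'|\ge e^{-K\operatorname{tr}H}|\det J|\ge q\,|\det J|\qquad\text{on }E. \tag{3.7}$$

*Step 4: the size of the contact set.* Let

$$\Omega_1:=T^{-1}(-O_\varepsilon),\qquad \Omega_2:=T^{-1}(-O_{2K\varepsilon})\subseteq\Omega_1.$$

Both sets are relatively compact in $C$. Fix $z\in\Omega_2$. The function $x\mapsto\Phi(x)-Kh(x)-\nabla\Phi(z)^\top x$ tends to $+\infty$ at $\partial C$, so it has a minimizer $x$. This point lies in $E$ and satisfies

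$$\nabla\Phi(x)-K\nabla h(x)=\nabla\Phi(z).$$

Let $u:=\nabla g(x)-\nabla g(z)$. Then $\|u+L(x-z)\|\le K\varepsilon$ and $u^\top(x-z)\ge0$. Hence

$$\|T(x)-T(z)\|\le\|u\|+L\|x-z\|\le\sqrt2K\varepsilon\le2K\varepsilon-\varepsilon,$$

where we used $K\ge2$. It follows that $x\in\Omega_1$. We have shown that

$$\nabla\Phi(\Omega_2)\subseteq(\nabla\Phi-K\nabla h)(E\cap\Omega_1).$$

By the area formula [6], a $C^1$ map $\Gamma$ satisfies $\operatorname{vol}\Gamma(W)\le\int_W|\det\Gamma'|$ for Borel sets $W$, with equality if $\Gamma$ is injective on $W$. Since $\nabla\Phi$ is injective, we get $\int_{\Omega_2}\det Q\le\int_{\Omega_1}q\det Q$, that is,

$$\int_{\Omega_1}(1-q)\det Q\le\int_{\Omega_1\setminus\Omega_2}\det Q. \tag{3.8}$$

Applying (3.5) to both sides gives

$$\int_{\Omega_1}(1-q)|\det J|\le\kappa^m\operatorname{vol}(O_\varepsilon\setminus O_{2K\varepsilon}). \tag{3.9}$$

*Step 5: conclusion.* The set $-R(E\cap\Omega_1)$ lies in $O\cap\mathcal R$, because $\|R-T\|\le\varepsilon$. By injectivity, (3.7) and (3.9), its volume is at least

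$$\int_{\Omega_1}q|\det J|\ge\operatorname{vol}(O_\varepsilon)-\kappa^m\operatorname{vol}(O_\varepsilon\setminus O_{2K\varepsilon}).$$

This proves the assertion with $\chi=\kappa^m$.

*Step 6: the symmetric case.* Suppose that $F'$ is symmetric. Then $T=\nabla\Psi$ for a function $\Psi$ that differs from $g$ by a bounded function. Taking an eigenvector of $J$ for $w$ in Step 1 shows that $J\succeq\mu I$. Also $J\preceq Q$.

Let $E'$ be the contact set of $\Psi-Kh$. Since $\Phi-\Psi$ is convex, we have $E'\subseteq E$. Define $q':=\det(I-KJ^{-1/2}\nabla^2h\,J^{-1/2})$ on $E'$ and $q':=0$ elsewhere. As $J^{-1}\succeq Q^{-1}$, the function $q'$ satisfies (3.6), and hence (3.7).

Now repeat Step 4 with $\Psi$ in place of $\Phi$. The bound $\|T(x)-T(z)\|\le K\varepsilon$ is immediate, and (3.8) holds with $q'$ and $J$ in place of $q$ and $Q$. This is (3.9) for $q'$, without the factor $\kappa^m$. Step 5 then gives the assertion with $\chi=1$. □

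We remove the smoothness by approximation. From now on, $K:=2N\kappa$.

**Lemma 3.4.** *Suppose that Assumptions 1 and 2 hold. Then the set $\mathcal B$ of cost vectors that are not regular is open, and every bounded open $O\subset\Re^m$ satisfies*

$$\operatorname{vol}(\mathcal B\cap O)\le\chi\operatorname{vol}(O\setminus O_{2K\varepsilon}).$$

*Proof.* Along a convergent sequence of regular vectors, the corresponding $x$ and $a_i$ are bounded, and so is $b$ by (3.3). Conditions (3.3) and (3.4) pass to the limit along a subsequence. Thus $\mathcal B$ is open.

Choose polytopes in $\operatorname{int}S_i$ with nonempty interiors $C_i^k$, such that every compact subset of $\operatorname{int}S_i$ lies in $C_i^k$ for all large $k$. Let $B_i^k\ge0$ be a positive multiple of the sum of the reciprocal slacks of the facets of $C_i^k$. It is smooth and convex, and it tends to $+\infty$ at $\partial C_i^k$. We take the multiple so small that $B_i^k\le1/k$ at all points whose distance from $\partial C_i^k$ is at least $1/k$.

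Choose $\delta_k\to0$ smaller than the distance from every $C_i^k$ to $\partial S_i$. Let $\bar g_i^k$ and $h_i^k$ be mollifications of $g_i$ and $h_i$ with radius $\delta_k$, and put $g_i^k:=\bar g_i^k+B_i^k$. On $C^k:=\prod_iC_i^k$, these functions are smooth and convex, and $h_i^k$ is $\varepsilon_i$-Lipschitz. We keep $F$ unchanged.

We check (3.1) for these data. Let $x,y\in C^k$ and $w:=y-x$. The number $(\nabla\bar g_i^k(y^i)-\nabla\bar g_i^k(x^i))^\top w^i$ is an average of

$$\big(\nabla g_i(y^i-z^i)-\nabla g_i(x^i-z^i)\big)^\top w^i$$

over $\|z^i\|\le\delta_k$, where the gradients exist for almost every $z^i$. For each $i$, pick such a $z^i$ at which the value does not exceed the average. Now apply (3.1) to the points $x-z$ and $y-z$. The barriers contribute nonnegative terms, and

$$\|F(y)-F(x)-F(y-z)+F(x-z)\|\le\omega_k\|w\|,$$

where $\omega_k\to0$ is the modulus of continuity of $F'$ on $S$ at distance $\sqrt N\delta_k$. Hence the $k$th data satisfy (3.1) with $\mu-\omega_k$ in place of $\mu$.

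The corresponding constants $\kappa_k$ tend to $\kappa$. So $K\ge2(N-1)\kappa_k$ for large $k$, and Lemma 3.3 provides sets $\mathcal R_k$ with

$$\limsup_k\operatorname{vol}(O\setminus\mathcal R_k)\le\chi\operatorname{vol}(O\setminus O_{2K\varepsilon}).$$

Suppose that $c\in\mathcal R_k$ for infinitely many $k$. Along a subsequence, the vectors $x_k,b_k,a_{i,k}$ of Definition 3.1 converge to some $x\in S$, $b$ and $a_i$, which satisfy (3.3). Fix $y\in\operatorname{int}S$. In (3.4) for the $k$th data, delete the terms $-B_i^k(x_k^i)\le0$. This can only increase the functions $\hat g_i$, so the inequalities remain true. We have $B_i^k(y^i)\to0$, and the mollification errors tend to zero uniformly. Thus (3.4) holds in the limit for $y\in\operatorname{int}S$, and by continuity for $y\in S$. Hence $c$ is regular.

Consequently $\mathcal B\cap O\subseteq\liminf_k(O\setminus\mathcal R_k)$, and Fatou's lemma completes the proof. □

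### 3.3 The uniqueness theorem

Combining the preceding lemmas, we arrive at our main result.

**Theorem 3.5.** *Suppose that Assumptions 1 and 2 hold. Then there is an open set $\mathcal B\subseteq\Re^m$ with the following properties.*

(a) *If $c\notin\mathcal B$, then $G(c)$ has exactly one robust Nash equilibrium $x$. Moreover, for any $c'\in\Re^m$, every robust Nash equilibrium $y$ of $G(c')$ satisfies $\|y-x\|\le(2/\mu)\|c'-c\|$.*

(b) *For every bounded open set $O\subset\Re^m$,*

$$\operatorname{vol}(\mathcal B\cap O)\le\chi\operatorname{vol}\{c\in O\mid\operatorname{dist}(c,\partial O)\le4N\kappa\varepsilon\}.$$

*In particular, $\mathcal B$ is empty if $\varepsilon=0$.*

(c) *If $c$ is Gaussian with any mean and with covariance $s^2I$, $s>0$, then*

$$\Pr(c\in\mathcal B)\le4N\kappa\chi\sqrt m\;\frac{\varepsilon}{s}.$$

*Proof.* Take $\mathcal B$ from Lemma 3.4. Robust Nash equilibria exist and are stationary, so (a) follows from Lemma 3.2. The inequality in (b) is Lemma 3.4. If $\varepsilon=0$, then $\mathcal B$ is open and has volume zero, so it is empty.

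For (c), put $r:=4N\kappa\varepsilon$. Write the density as $\varrho(\|c-\bar c\|)$, and let $B_t$ be the open ball of radius $t$ about the mean $\bar c$. The density equals $\int_0^\infty|\varrho'(t)|\mathbf 1_{B_t}\,dt$. By (b), $\operatorname{vol}(\mathcal B\cap B_t)\le\chi r\operatorname{area}(\partial B_t)$. Since $|\varrho'(t)|=t\varrho(t)/s^2$, we obtain

$$\Pr(c\in\mathcal B)\le\chi r\int_0^\infty|\varrho'(t)|\operatorname{area}(\partial B_t)\,dt=\chi r\,\frac{\mathbb E\|c-\bar c\|}{s^2}\le\frac{\chi r\sqrt m}{s}.\qquad\square$$

We now verify Assumption 2 for general smooth coupling. Let $X_i(x^{-i})=x^{-i}+D_i$, $U_i=U_i'\times U_i''$, and

$$f_i^{(u',u'')}(x^i,\hat x^{-i})=g_i^{u'}(x^i)+\varphi_i(x^i,\hat x^{-i},u''). \tag{3.10}$$

The set $U_i'$ affects only the private term, and its size is not restricted.

**Corollary 3.6.** *Let the costs be given by (3.10), and let Assumption 1 hold. Suppose that each $\varphi_i$ is of class $C^3$ near $S\times\{0\}$. Suppose also that the nominal data $g_i:=\sup_{u'\in U_i'}g_i^{u'}$ and $p_i:=\varphi_i(\cdot,0)$ satisfy Assumption 2(a), (b), (d) with constants $L_0$ and $\mu_0$.*

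*Then there are $\sigma_0,\Lambda>0$, depending only on the $\varphi_i$, $S$ and $\mu_0$, with the following property. If every $D_i\times U_i''$ lies in the ball of radius $\sigma\le\sigma_0$ about the origin, then the conclusions of Theorem 3.5 hold with*

$$\mu=\mu_0/2,\qquad \kappa=3+4L_0/\mu_0,\qquad \varepsilon=N\Lambda(1+\operatorname{diam}S)\,\sigma.$$

*If the nominal Jacobian $F'$ is symmetric on $S$, then $\chi=1$.*

*Proof.* For $v=(\delta,u'')$, put $r_i(x,v):=\varphi_i(x^i,x^{-i}+\delta,u'')-\varphi_i(x,0)$. There are $\Lambda,\sigma_1>0$ such that $\|\nabla_xr_i\|$ and $\|\nabla_x^2r_i\|$ are at most $\Lambda\|v\|$ for $x\in S$ and $\|v\|\le\sigma_1$. Let $\sigma_0:=\min\{\sigma_1,\mu_0/(2\Lambda)\}$, fix $x_0\in S$, and define

$$h_i(x):=\sup_{v\in D_i\times U_i''}r_i(x,v)+\frac{\Lambda\sigma}2\|x-x_0\|^2.$$

This is a supremum of convex functions, each Lipschitz on $S$ with constant $\Lambda\sigma(1+\operatorname{diam}S)$.

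Subtract the same quadratic term from $p_i$. Then $\tilde f_i=g_i+p_i+h_i$, and $F$ changes by $-\Lambda\sigma(x-x_0)$. This preserves the symmetry of $F'$. It also preserves Assumption 2(b) and (d), with $L=L_0+\mu_0/2$ and $\mu=\mu_0/2$. □

**Remark 3.7.** In [10, Theorem 4.3] the costs are $g_i^u(x^i)+(x^i)^\top A_{-i}\hat x^{-i}$, where the matrix $A_{-i}$ is known and $\hat x^{-i}\in x^{-i}+D_i$. We may take

$$g_i(x^i)=\max_{u\in U_i}g_i^u(x^i)+\max_{\delta\in D_i}(x^i)^\top A_{-i}\delta,\qquad p_i(x)=(x^i)^\top A_{-i}x^{-i},\qquad h_i=0.$$

Thus $\varepsilon=0$, however large the uncertainty sets are. Condition (c-i) of [10, Assumption 2] makes $\mathcal T$ strongly monotone, so Theorem 3.5 applies with $\mathcal B=\emptyset$.

Condition (c-ii) gives only strict monotonicity, and is not covered by (3.1) as stated. For $h_i=0$, however, no modulus is needed. Two equilibria make the left side of (3.1) vanish, so it suffices that this side be positive for $x\ne y$.

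The P-condition cannot be dropped. Let $F(x)=Ax$, where the diagonal blocks of $A$ are symmetric and positive semidefinite. If $F$ fails (3.1) on $\Re^m$ for every $\mu>0$, then some $w\ne0$ satisfies $(w^i)^\top(Aw)^i\le0$ for all $i$. Take $S_i=[-w^i,w^i]$, $g_i=h_i=0$ and $c=0$. Then both $w$ and $-w$ are equilibria. These two observations are standard in the theory of P-functions [7].

## 4 SOCCP formulation with both kinds of uncertainty

In this section, $S_i=\{x^i\ge0\mid e^\top x^i=1\}$ with $m_i\ge2$. The cost of player $i$ is

$$\tfrac12(x^i)^\top\hat A_{ii}x^i+(x^i)^\top\Big(\sum_{j\ne i}\hat A_{ij}\hat x^j+\hat c^i\Big).$$

**Assumption 3.** *The uncertain data range independently over*

$$\|\hat A_{ij}-A_{ij}\|_F\le\rho_{ij},\qquad\|\hat c^i-c^i\|\le\gamma_i,\qquad\hat x^j-x^j\in\Delta_{ij}:=\{\delta\mid e^\top\delta=0,\ \|\delta\|\le\sigma_{ij}\}.$$

*All radii are nonnegative, and $\bar A_i:=A_{ii}+\rho_{ii}I$ is symmetric and positive semidefinite.*

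The two models of [10, Section 5] are the cases $\rho_{ij}=\gamma_i=0$ and $\sigma_{ij}=0$. Since $\max_{\|M\|_F\le\rho}x^\top Mz=\rho\|x\|\|z\|$, the objective in (2.1) equals

$$\tfrac12(x^i)^\top\bar A_ix^i+(c^i)^\top x^i+\gamma_i\|x^i\|+\sum_{j\ne i}\max_{\delta\in\Delta_{ij}}\big\{(x^i)^\top A_{ij}(x^j+\delta)+\rho_{ij}\|x^i\|\,\|x^j+\delta\|\big\}. \tag{4.1}$$

It is continuous, and convex in $x^i$. So Assumption 1 holds.

### 4.1 Reformulation as SOCCP

The inner problem in (4.1) maximizes a convex function. We first replace it by a concave one, using hidden convexity in the spirit of [2, 3].

Fix $x^j\in S_j$. If $m_j\ge3$, put

$$\ell_{ij}(\delta):=\big(\|x^j\|^2+2(x^j)^\top\delta+\sigma_{ij}^2\big)^{1/2}.$$

If $m_j=2$, let $\ell_{ij}$ be the affine function on the segment $\Delta_{ij}$ that equals $\|x^j+\delta\|$ at the endpoints.

**Lemma 4.1.** *The function $\ell_{ij}$ is positive and concave on $\Delta_{ij}$. Replacing $\|x^j+\delta\|$ by $\ell_{ij}(\delta)$ does not change (4.1).*

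*Proof.* Concavity is clear. On $\Delta_{ij}$ we have $\ell_{ij}(\delta)\ge\|x^j+\delta\|>0$, and equality holds in the first inequality when $\|\delta\|=\sigma_{ij}$.

Every point of $\Delta_{ij}$ lies on a chord, possibly degenerate, along which $\ell_{ij}$ is affine. For $m_j\ge3$, take a direction orthogonal to both $e$ and $x^j$. Hence the modified maximum is attained at a point with $\|\delta\|=\sigma_{ij}$, where the two objectives agree. □

Let $\mathcal K$ denote a second-order cone $\{(t,u)\mid\|u\|\le t\}$ of the appropriate dimension. The Cauchy–Schwarz inequality shows that, for $t,t'>0$,

$$\mathcal K\ni(t,u)\perp(t',u')\in\mathcal K\iff t=\|u\|\ \text{ and }\ u'=-(t'/t)u. \tag{4.2}$$

Using (4.2) to enforce a norm equality is a device of [10, Section 5.2.1].

For each player $i$, we impose

$$\begin{gathered}\mathcal K\ni(r_i,x^i)\perp\Big(\gamma_i+\sum_{j\ne i}\rho_{ij}t_{ij},\ \ \bar A_ix^i+\sum_{j\ne i}A_{ij}(x^j+\delta^{ij})+c^i+\nu_ie-\lambda^i\Big)\in\mathcal K,\\ 0\le\lambda^i\perp x^i\ge0,\qquad e^\top x^i=1.\end{gathered} \tag{4.3}$$

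Each pair $(i,j)$ with $j\ne i$ contributes further conditions with its own auxiliary variables. We omit the indices $ij$ in them. If $m_j\ge3$, the conditions are

$$\begin{gathered}\mathcal K\ni(t,\ x^j+\delta,\ \omega)\perp(\rho r_i,\ -q,\ -\bar q)\in\mathcal K,\\ \mathcal K\ni(\sigma,\ \delta,\ \omega)\perp(\tau,\ -A^\top x^i-q-\nu e,\ -\bar q)\in\mathcal K,\\ 0\le\pi\perp\tau-\sigma e^\top q\ge0,\qquad e^\top\delta=0.\end{gathered} \tag{4.4}$$

Here $\delta,q\in\Re^{m_j}$, and $t,\omega,\bar q,\tau,\nu,\pi$ are scalars.

If $m_j=2$, put $d:=(1,-1)^\top/\sqrt2$. We substitute $\delta=(2\alpha-1)\sigma d$ and $t=t_-+w_2$ in (4.3), and impose

$$\begin{gathered}\mathcal K\ni(t_\pm,\ x^j\pm\sigma d)\perp(1,\ -q_\pm)\in\mathcal K,\\ \mathcal K\ni(v_1,\ 1,\ t_+-t_-)\perp(v_1',\ -r_i,\ -w_1)\in\mathcal K,\\ \mathcal K\ni(v_2,\ 1,\ t_+-t_-)\perp(v_2',\ -\alpha,\ -w_2)\in\mathcal K,\\ 0\le\alpha\perp\pi-2\sigma d^\top A^\top x^i-\rho w_1\ge0,\qquad0\le\pi\perp1-\alpha\ge0.\end{gathered} \tag{4.5}$$

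Here $q_\pm\in\Re^2$, and the other new variables are scalars.

Every entry in (4.3)–(4.5) is affine in the unknowns. There are $O(Nm)$ unknowns, and their number equals the total cone dimension plus the number of linear equations. Thus the system is an SOCCP of the form [10, (5.2)].

**Theorem 4.2.** *Suppose that Assumption 3 holds. Then $x$ is a robust Nash equilibrium if and only if it extends to a solution of (4.3)–(4.5).*

*Proof.* By Lemma 4.1, player $i$ solves a continuous convex–concave minimax problem on compact convex sets. By the minimax theorem, $x^i$ is optimal exactly when it belongs to a saddle point. This means that there are $\delta^{ij}\in\Delta_{ij}$ with the following two properties.

(i) For some $\nu_i$ and $\lambda^i$ with $0\le\lambda^i\perp x^i$,

$$\bar A_ix^i+\sum_{j\ne i}A_{ij}(x^j+\delta^{ij})+c^i+\nu_ie-\lambda^i=-\Big(\gamma_i+\sum_{j\ne i}\rho_{ij}\ell_{ij}(\delta^{ij})\Big)\frac{x^i}{\|x^i\|}.$$

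(ii) Each $\delta^{ij}$ maximizes $(x^i)^\top A_{ij}\delta+\rho_{ij}\|x^i\|\ell_{ij}(\delta)$ on $\Delta_{ij}$.

For $m_j\ge3$ and $\sigma>0$, put $\theta:=\rho\|x^i\|/\ell(\delta)$. Then (ii) is equivalent to the Karush–Kuhn–Tucker conditions

$$A^\top x^i+\theta x^j+\nu e=\lambda_0\delta,\qquad\lambda_0\ge0,\qquad\lambda_0(\sigma-\|\delta\|)=0. \tag{4.6}$$

Suppose first that $x$ is a robust Nash equilibrium. Set $r_i:=\|x^i\|$ and $t_{ij}:=\ell_{ij}(\delta^{ij})$. Then (i) gives (4.3). For $m_j\ge3$, set

$$\omega:=(\sigma^2-\|\delta\|^2)^{1/2},\qquad(q,\bar q):=(\rho r_i/t)(x^j+\delta,\ \omega),\qquad\pi:=0.$$

If $\sigma>0$, take $\tau:=\sigma(\theta+\lambda_0)$. Then (4.4) follows from (4.6), since $t=\|(x^j+\delta,\omega)\|$, $\lambda_0\omega=0$ and $e^\top q=\theta$. If $\sigma=0$, take $\nu:=0$ and $\tau$ large.

For $m_j=2$ and $r_i\ge0$, (4.2) shows that the first three lines of (4.5) can be satisfied exactly when

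$$t_\pm=\|x^j\pm\sigma d\|,\qquad\alpha\ge0,\qquad w_1=r_i(t_+-t_-),\qquad w_2=\alpha(t_+-t_-).$$

The last line can be satisfied exactly when $\alpha$ maximizes $\alpha(2\sigma d^\top A^\top x^i+\rho w_1)$ on $[0,1]$. Hence, whenever $\rho r_i=\rho\|x^i\|$, system (4.5) expresses precisely (ii) together with $t=\ell(\delta)$.

Conversely, let (4.3)–(4.5) hold. Then $x\in S$, $\delta^{ij}\in\Delta_{ij}$, $r_i>0$ and $t_{ij}>0$. If $\rho_{ij}>0$ for some $j\ne i$, then (4.2) and (4.3) give $r_i=\|x^i\|$. So $\rho_{ij}r_i=\rho_{ij}\|x^i\|$ in every case. It remains to prove (ii) and $\rho t=\rho\,\ell(\delta)$ for $m_j\ge3$, since (4.3) then gives (i).

The first line of (4.4) yields $(q,\bar q)=\theta'(x^j+\delta,\omega)$ with $\theta':=\rho r_i/t$. If $\rho>0$, it also yields $t=\|(x^j+\delta,\omega)\|$. For $\sigma=0$ we have $\delta=0$ and $\omega=0$, and both claims follow.

Let $\sigma>0$, and put $\lambda_1:=\tau/\sigma$. The third line gives $\lambda_1\ge e^\top q=\theta'$. The second line gives

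$$(A^\top x^i+q+\nu e,\ \bar q)=\lambda_1(\delta,\omega),$$

and also $\|\delta\|^2+\omega^2=\sigma^2$ if $\lambda_1>0$. If $\rho>0$, then $\lambda_1>0$, and so $t=\ell(\delta)$. Thus $\theta'=\theta$ in every case.

With $\lambda_0:=\lambda_1-\theta\ge0$, we obtain $A^\top x^i+\theta x^j+\nu e=\lambda_0\delta$ and $\lambda_0\omega=0$. If $\lambda_0>0$, then $\omega=0$ and $\|\delta\|=\sigma$. This is (4.6). □

### 4.2 Existence and uniqueness of robust Nash equilibrium

Let $A:=(A_{ij})$ and $P:=(\rho_{ij})$. Definiteness of these matrices refers to their quadratic forms.

**Theorem 4.3.** *Suppose that Assumption 3 holds. Then a robust Nash equilibrium exists.*

*Suppose further that either $A\succ0$ and $P\succeq0$, or $A\succeq0$ and $P\succ0$. Then there are $\sigma_0,C_0>0$, depending only on $A$, $P$ and the dimensions, with the following property. If $\sigma:=\max_{i\ne j}\sigma_{ij}\le\sigma_0$ and $c$ is Gaussian with covariance $s^2I$, then the robust Nash equilibrium is unique with probability at least $1-C_0\sigma/s$.*

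*Proof.* Existence follows from Assumption 1. By (4.1), the worst costs are those of (3.10) with $g_i(x^i)=\gamma_i\|x^i\|$ and

$$\varphi_i(x^i,\hat x^{-i})=\tfrac12(x^i)^\top\bar A_ix^i+\sum_{j\ne i}\big((x^i)^\top A_{ij}\hat x^j+\rho_{ij}\|x^i\|\|\hat x^j\|\big).$$

These functions are smooth near $S$. Under either hypothesis, the Jacobian of $(\nabla_i\varphi_i)_{i\in\mathcal I}$ is positive definite at every point of $S$ [10, Lemma 5.4 and the proof of Theorem 5.5]. By compactness, this map is strongly monotone on $S$.

The set $D_i=\prod_{j\ne i}\Delta_{ij}$ has radius at most $\sqrt{N-1}\,\sigma$. Now apply Corollary 3.6 on the affine hull of $S$. The component of $c$ parallel to that hull is again Gaussian with covariance $s^2I$. □

For $\sigma=0$, uniqueness holds for every $c$ by [10, Theorem 5.5]. Example 5.2 shows that this can fail for arbitrarily small $\sigma>0$.

## 5 Examples

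Both examples have two players, and $j$ denotes the opponent of $i$.

**Example 5.1 (the order $\sigma$ is optimal).** Let $S_i=[-1,1]$, $D_i=[-\sigma,\sigma]$ and $\beta>0$. Take the costs $\frac\beta2(x^i)^2+\frac12(x^i-\hat x^j)^2$. Then

$$\tilde f_i(x)=\tfrac\beta2(x^i)^2+\tfrac12(x^i-x^j)^2+\sigma|x^i-x^j|+\tfrac12\sigma^2.$$

Assumption 2 holds with $g_i=0$, $h_i=\sigma|x^i-x^j|$, $\mu=\beta$, $L=\beta+2$, $\varepsilon=2\sqrt2\sigma$ and $\chi=1$.

For $|t|<1$, the point $(t,t)$ is a robust Nash equilibrium exactly when $|\beta t+c^i|\le\sigma$ for $i=1,2$. Suppose that

$$|c^1-c^2|<2\sigma,\qquad|c^1+c^2|<2\beta.$$

Then all $t$ near $-(c^1+c^2)/(2\beta)$ qualify, so there is a continuum of equilibria. This rectangle of cost vectors has area $8\beta\sigma$. Under any fixed nondegenerate Gaussian law, its probability is at least a positive multiple of $\sigma$ for $0<\sigma\le1$.

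Hence the linear rates in Theorem 3.5 and Corollary 3.6 cannot be improved, however large $\beta$ is.

**Example 5.2 (the two uncertainties together destroy uniqueness).** In Section 4, take $m_1=m_2=2$, $\beta>1$, and

$$A_{ii}=\beta I,\quad A_{12}=A_{21}=-dd^\top,\quad\rho_{ii}=\rho_{ij}=2,\quad\gamma_i=0,\quad c=0,\quad\sigma_{ij}=\sigma\in(0,1/\sqrt2\,].$$

Then $A\succ0$ and $P\succeq0$. With either kind of uncertainty alone, the equilibrium is unique by [10, Theorems 5.2 and 5.5].

Write $x^i=e/2+t_id$ and $n(t):=(1/2+t^2)^{1/2}$. Up to a constant, (4.1) becomes

$$\tfrac12(\beta+2)t_i^2+\max_\pm\{-t_i(t_j\pm\sigma)+2n(t_i)\,n(t_j\pm\sigma)\}.$$

For $t_j=0$, this function is even and convex in $t_i$. So $(0,0)$ is an equilibrium.

At $t_i=t_j=t$, the derivative of the "$+$" branch with respect to $t_i$ is

$$(\beta+1)t-\sigma+2t\,n(t+\sigma)/n(t).$$

It is negative at $0$ and positive at $\sigma$, so it vanishes at some $t\in(0,\sigma)$. At that point the "$+$" branch exceeds the "$-$" branch by

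$$2\sigma t\Big(\frac{4n(t)}{n(t+\sigma)+n(t-\sigma)}-1\Big).$$

This number is nonnegative, because $n$ is $1$-Lipschitz and $\sigma\le n(t)$. Thus $t$ minimizes a convex minorant of the worst cost that touches it at $t$. Therefore $(t,t)$ is an equilibrium, and by symmetry so is $(-t,-t)$.

## 6 Concluding remarks

We have shown that, for smooth nonlinear coupling under a uniform block P-condition, uncertainty of small radius $\sigma$ destroys uniqueness only for a set of cost vectors of Gaussian measure $O(\sigma)$, and that this order is attained. We have also given an affine SOCCP for quadratic games in mixed strategies with Euclidean uncertainty in both the costs and the opponents' strategies.

Two questions remain. First, we do not know whether the factor $\kappa^m$ can be replaced by a polynomial when the nominal game has no potential. It enters only in the passage from (3.8) to (3.9). Second, for $\varepsilon>0$ our proof needs the modulus $\mu$ in (3.1). It would be interesting to know whether the exceptional measure still tends to zero when the nominal game is merely strictly monotone.

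## References

[1] M. Aghassi and D. Bertsimas, *Robust game theory*, Mathematical Programming, 107 (2006), pp. 231–273.

[2] A. Ben-Tal and D. den Hertog, *Hidden conic quadratic representation of some nonconvex quadratic optimization problems*, Mathematical Programming, 143 (2014), pp. 1–29.

[3] A. Ben-Tal and M. Teboulle, *Hidden convexity in some nonconvex quadratically constrained quadratic programming*, Mathematical Programming, 72 (1996), pp. 51–63.

[4] L. A. Caffarelli and C. E. Gutiérrez, *Properties of the solutions of the linearized Monge–Ampère equation*, American Journal of Mathematics, 119 (1997), pp. 423–465.

[5] M. G. Crandall, H. Ishii, and P.-L. Lions, *User's guide to viscosity solutions of second order partial differential equations*, Bulletin of the American Mathematical Society, 27 (1992), pp. 1–67.

[6] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

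[7] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer-Verlag, New York, 2003.

[8] S. Hayashi, N. Yamashita, and M. Fukushima, *Robust Nash equilibria and second-order cone complementarity problems*, Journal of Nonlinear and Convex Analysis, 6 (2005), pp. 283–296.

[9] G. M. Luo, X. An, and J. Y. Xia, *Robust optimization with applications to game theory*, Applicable Analysis, 88 (2009), pp. 1183–1195.

[10] R. Nishimura, S. Hayashi, and M. Fukushima, *Robust Nash equilibria in N-person non-cooperative games: Uniqueness and reformulation*, Technical Report 2008-003, Department of Applied Mathematics and Physics, Kyoto University, 2008.

[11] ——, *Semidefinite complementarity reformulation for robust Nash equilibrium problems with Euclidean uncertainty sets*, Journal of Global Optimization, 53 (2012), pp. 107–120.

[12] G. Pantazis, B. Franci, and S. Grammatico, *Data-driven Wasserstein distributionally robust generalized Nash equilibrium problems with heterogeneous uncertainty*, arXiv:2312.03573.

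[13] F. Parise and A. Ozdaglar, *A variational inequality framework for network games: Existence, uniqueness, convergence and sensitivity analysis*, Games and Economic Behavior, 114 (2019), pp. 47–82.

[14] S. Parsaeefard, A. R. Sharafat, and M. van der Schaar, *Robust additively coupled games*, arXiv:1103.4868.

[15] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[16] J. B. Rosen, *Existence and uniqueness of equilibrium points for concave N-person games*, Econometrica, 33 (1965), pp. 520–534.

[17] O. Savin, *Small perturbation solutions for elliptic equations*, Communications in Partial Differential Equations, 32 (2007), pp. 557–578.

[18] B. Velasevic, N. Lanzetti, and E. Mazumdar, *Strategically robust multi-agent control*, arXiv:2611.16388, 2026.
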